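\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\GG}{\{\mathcal{G}\}_{[\alpha,\beta]}}

\begin{document}

\title{Optimal Average Consensus on Uncertain Networks: A Short Proof by Roots of Unity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the optimal design theorem of Yi, Chai and Zhang for average consensus. The theorem concerns first-order agents with predetermined gains on a fixed, connected, weighted undirected graph whose nonzero Laplacian eigenvalues are known only to lie in $[\alpha,\beta]$, where $0<\alpha<\beta$. The proof has two steps: 1) Factoring $z^{2M}+1$ gives the exact worst-case rate of the proposed $M$-periodic gains. 2) One sum over the $2M$-th roots of unity shows at once that these gains are optimal and that they are unique up to order. No alternation theorem, interpolation formula or property of Chebyshev polynomials is used. We also prove the companion statement on the best asymptotic rate of nonperiodic gains, with that rate defined by an upper limit. The theorem is known; the contribution is its proof.
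\end{abstract}

\section{Introduction}

In the average consensus problem, the agents of a multi-agent system (MAS) must find the mean of their initial states by talking only to their neighbors. The speed of a linear protocol depends on the Laplacian spectrum of the network. Since the spectrum is seldom known exactly, one asks for the gains that perform best over all networks whose nonzero eigenvalues lie in a given interval $[\alpha,\beta]$.

Xiao and Boyd \cite{XB} optimized time-invariant protocols. Kokiopoulou and Frossard \cite{KF} accelerated them with polynomial filters, and Montijano et al. \cite{MMS} did so with the Chebyshev recurrence. Yi, Chai and Zhang \cite[Theorems 4 and 5]{YCZ} showed that the best gains of period $M$ are the reciprocals of the roots of a shifted Chebyshev polynomial, that the optimal filter is unique, and that its worst-case rate is
\begin{equation}\label{rate}
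\gamma_M^*=\frac{2}{q^M+q^{-M}},\qquad q=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.
\end{equation}
We take this optimal design theorem as the main result of \cite{YCZ}. From it the authors derived that $q$ is the best worst-case asymptotic rate of time-varying gains \cite[Theorem 6]{YCZ}.

The underlying polynomial problem is classical. Flanders and Shortley \cite{FS} brought its solution into matrix computations, and Young \cite{Young} obtained the same gains for Richardson's iteration. The proof in \cite{YCZ} quotes the alternation theorem. The simplest complete proofs known to us are of two kinds. The first locates a zero of the difference of two candidates between consecutive Chebyshev extrema; see Christiansen, Simon and Zinchenko \cite[Theorem 3.2]{CSZ}. Uniqueness then takes a count of multiplicities or a separate perturbation argument \cite[Theorem 2.1]{CSZ}. The second interpolates at the extrema and determines the signs of the Lagrange basis polynomials at the origin; see Rivlin \cite{Rivlin} and, recently, Zheng and Chen \cite[Theorem 4.7]{ZC}.

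Both arguments are short, but both have two layers. One first sets up the Chebyshev polynomials, with their zeros, their ordered extrema and their values outside the interval. One then runs a sign analysis along the extrema. In this paper each layer is replaced by one algebraic identity.

1) The factorization of $z^{2M}+1$ evaluates the proposed filter and gives the rate (\ref{rate}).

2) For any filter that does at least as well, a geometric sum exhibits $2M$ nonnegative numbers whose total is zero. This gives optimality and uniqueness together.

The ingredients have precedents. The change of variable is Joukowski's. Averaging over roots of unity is the device by which Visser \cite{Visser} proved Chebyshev's bound for the \emph{leading coefficient} of a polynomial. Here the value at the origin is prescribed instead. Our observation is that Visser's device still applies once the difference of two filters is divided by $\lambda$, a division that also occurs in \cite{CSZ}. We have not found the proof written in this form. For the asymptotic statement we use the known equalization property of the arcsine law \cite{PZ,Kal,AP}, and we claim no new idea there.

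Section II fixes the model and the change of variable. Section III proves the optimal design theorem and compares the proof with earlier ones. Section IV, on which Section III does not depend, treats nonperiodic gains. Section V works out an example, and Section VI concludes.

\section{Preliminaries}

\subsection{Protocols and Graph Filters}

Let $\mathcal G$ be a connected undirected graph with $N\ge2$ vertices and positive edge weights. Its Laplacian $\mathcal L$ is symmetric, satisfies $\mathcal L\vec 1=0$, and has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Fix $0<\alpha<\beta$, and let $\GG$ be the set of such graphs with $[\lambda_2,\lambda_N]\subseteq[\alpha,\beta]$.

A control sequence is a sequence of real gains $\varepsilon(k)$ chosen without knowledge of the graph or the state. In \cite{YCZ} the gains are positive; our optimal gains will be positive as well. The MAS and its graph filter are
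\begin{equation}\label{mas}
x(k+1)=(I-\varepsilon(k)\mathcal L)\,x(k),\qquad
h(\lambda,T)=\prod_{k=0}^{T-1}(1-\varepsilon(k)\lambda).
\end{equation}
Write $e(k)=x(k)-\bar x(0)\vec 1$, where $\bar x(0)$ is the mean of the initial states. Average consensus is reached if $e(k)\to0$ for every $x(0)$. The $T$-step rate on a graph and its worst-case value are
\begin{equation*}
\rho_T=\sup_{e(0)\ne0}\frac{\|e(T)\|_2}{\|e(0)\|_2},\qquad
\gamma_T=\sup_{\GG}\rho_T .
\end{equation*}
For $\lambda\in[\alpha,\beta]$ and any $N\ge2$, let $\mathcal K_\lambda$ be the complete graph with all edge weights $\lambda/N$. The following reduction is standard.

\begin{lemma}\label{reduction}
The graph $\mathcal K_\lambda$ belongs to $\GG$, and on it $e(T)=h(\lambda,T)e(0)$. Moreover,
\begin{equation*}
\gamma_T=\max_{\lambda\in[\alpha,\beta]}|h(\lambda,T)|.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Since $\mathcal L\vec1=0$, we have $e(T)=h(\mathcal L,T)e(0)$ on any graph. The vector $e(0)$ ranges over $\vec1^{\perp}$, where $\mathcal L$ has an orthonormal eigenbasis with eigenvalues $\lambda_2,\dots,\lambda_N$. Hence $\rho_T=\max_{i\ge2}|h(\lambda_i,T)|$. The Laplacian of $\mathcal K_\lambda$ is $\lambda(I-\vec1\,\vec1^{\top}/N)$, which acts on $\vec1^\perp$ as multiplication by $\lambda$. All the claims follow.
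\end{IEEEproof}

\subsection{From the Interval to the Circle}

Put
\begin{equation*}
\varphi(z)=\frac{\beta+\alpha}{2}-b\,(z+z^{-1}),\qquad b=\frac{\beta-\alpha}{4}.
\end{equation*}
The map $\varphi$ sends the unit circle onto $[\alpha,\beta]$. The number $q\in(0,1)$ in (\ref{rate}) satisfies $q+q^{-1}=2(\beta+\alpha)/(\beta-\alpha)$, so $\varphi(q)=0$. For nonzero $u$ and $z$, expanding both sides gives
\begin{equation}\label{factor}
z\,\bigl(\varphi(u)-\varphi(z)\bigr)=b\,(z-u)(z-u^{-1}).
\end{equation}

\section{Optimal Periodic Consensus on Uncertain Networks}

This section contains the main proof. We solve the polynomial problem first and then state what it means for the MAS. For $M\ge1$ and $k=1,\dots,M$, set $\zeta_k=e^{\mathrm i(2k-1)\pi/(2M)}$ and
\begin{equation}\label{design}
r_k=\varphi(\zeta_k)=\frac{\beta+\alpha}{2}-\frac{\beta-\alpha}{2}\cos\frac{(2k-1)\pi}{2M},
\qquad
h_M^*(\lambda)=\prod_{k=1}^{M}\Bigl(1-\frac{\lambda}{r_k}\Bigr).
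\end{equation}

\begin{theorem}\label{main}
Let $0<\alpha<\beta$ and $M\ge1$. Among the real polynomials $h$ of degree at most $M$ with $h(0)=1$, the polynomial $h_M^*$ is the unique minimizer of $\max_{[\alpha,\beta]}|h|$. The minimum is the number $\gamma_M^*$ in (\ref{rate}).
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: the rate.} The numbers $\zeta_k^{\pm1}$ are the $2M$ roots of $z^{2M}+1$. Multiplying the identities (\ref{factor}) for $u=\zeta_1,\dots,\zeta_M$ therefore shows that $z^Mh_M^*(\varphi(z))$ is a constant multiple of $z^{2M}+1$. Its value at $z=q$ is $q^M$, so
\begin{equation}\label{closed}
z^Mh_M^*(\varphi(z))=\gamma_M^*\,\frac{z^{2M}+1}{2}.
\end{equation}
Letting $z$ run over the unit circle gives $\max_{[\alpha,\beta]}|h_M^*|=\gamma_M^*$.

\emph{Step 2: optimality and uniqueness.} Let $h$ be as in the statement, with $|h|\le\gamma_M^*$ on $[\alpha,\beta]$. We must show that $h=h_M^*$. Write $h_M^*(\lambda)-h(\lambda)=\lambda\,d(\lambda)$, where $d$ is a polynomial of degree at most $M-1$. Then
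\begin{equation*}
D(z)=z^Md(\varphi(z))
\end{equation*}
is a linear combination of $z,z^2,\dots,z^{2M-1}$. Each of these powers sums to zero over the $2M$-th roots of unity $\omega$, so $\sum_\omega D(\omega)=0$. But $\omega^M=\pm1$ and $\varphi(\omega)\in[\alpha,\beta]$, so (\ref{closed}) gives
\begin{equation}\label{terms}
D(\omega)=\frac{\gamma_M^*-\omega^Mh(\varphi(\omega))}{\varphi(\omega)}\ge0 .
\end{equation}
Hence $D$ vanishes at all $2M$ points $\omega$. Its degree is less than $2M$, so $D=0$. Thus $d=0$ and $h=h_M^*$.
\end{IEEEproof}

\begin{theorem}\label{periodic}
Let $0<\alpha<\beta$, and let the MAS (\ref{mas}) use an $M$-periodic control sequence.

(i) If the gains in one period are $1/r_1,\dots,1/r_M$ in some order, then $\gamma_M=\gamma_M^*$. On every graph in $\GG$, average consensus is reached and $\rho_M\le\gamma_M^*$.

(ii) Otherwise, for every $N\ge2$, some graph in $\GG$ with $N$ vertices has $\rho_M>\gamma_M^*$.
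\end{theorem}

\begin{IEEEproof}
Comparing roots shows that $h(\cdot,M)=h_M^*$ exactly in case (i). In that case Lemma~\ref{reduction} and Theorem~\ref{main} give $\gamma_M=\gamma_M^*<1$. For $0\le l<M$, periodicity then gives $\|e(jM+l)\|_2\le\gamma_l(\gamma_M^*)^j\|e(0)\|_2\to0$ as $j\to\infty$. In case (ii), Theorem~\ref{main} provides a $\lambda\in[\alpha,\beta]$ with $|h(\lambda,M)|>\gamma_M^*$, and $\mathcal K_\lambda$ is the required graph.
\end{IEEEproof}

\begin{remark}
Theorems \ref{main} and \ref{periodic} contain Theorems 4 and 5 of \cite{YCZ}. Uniqueness of the gains has to be read up to order, there as here, since reordering a period does not change the filter. The statements in \cite{YCZ} list the $r_k$ in reverse and use the polynomial given on $[\alpha,\beta]$ by
\begin{equation*}
g_M(\lambda)=\cos\Bigl(M\arccos\frac{2\lambda-\beta-\alpha}{\beta-\alpha}\Bigr).
\end{equation*}
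At $\lambda=\varphi(e^{\mathrm i\theta})$ it equals $(-1)^M\cos M\theta$, while (\ref{closed}) says that $h_M^*(\lambda)=\gamma_M^*\cos M\theta$. So $g_M=(-1)^Mh_M^*/\gamma_M^*$. This recovers the formulas $h_M^*=g_M/g_M(0)$ and $\gamma_M^*=1/|g_M(0)|$ of \cite{YCZ}.
\end{remark}

\begin{remark}
Step 1 does the work of the Chebyshev recurrence, the trigonometric form, the lists of zeros and extrema, and the closed formula for $g_M(0)$. Step 2 uses only a geometric sum and the fact that a nonzero polynomial has no more zeros than its degree. In zero counting, a tie $h=h_M^*$ at an extremum is the awkward case, because the zeros found in two adjacent intervals may coincide. In (\ref{terms}) a tie is just a zero term, and the points $\varphi(\omega)$ need not be ordered or even distinct.
\end{remark}

\begin{remark}
The closest earlier proof is the one by interpolation \cite{Rivlin,ZC}, which also yields uniqueness from an equality case. The relation $\sum_\omega D(\omega)=0$ is equivalent to Salzer's barycentric formula \cite{Salzer} evaluated at the origin, and it is a certificate of optimality in the sense of Rivlin and Shapiro \cite{RS}. The saving lies in how the certificate is obtained. No Lagrange basis is constructed and no signs of products are determined: the weights are $1/\varphi(\omega)$, and they are positive because $\alpha>0$.
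\end{remark}

\section{Asymptotic Rate of General Control Sequences}

We now drop periodicity and consider
\begin{equation}\label{asym}
\gamma_{asym}=\sup_{\GG}\ \sup_{e(0)\ne0}\ \limsup_{T\to\infty}
\Bigl(\frac{\|e(T)\|_2}{\|e(0)\|_2}\Bigr)^{1/T}.
\end{equation}
The definition in \cite{YCZ} has a limit in place of the upper limit, but that limit need not exist for arbitrary gains.

The graph in (\ref{asym}) is fixed before $T$ grows, whereas the bad graph supplied by Theorem~\ref{main} may change with $T$. In \cite{YCZ} the supremum and the limit are exchanged without proof. We avoid the exchange by averaging over graphs. Let $\langle f\rangle$ denote the mean of $f(w)$ over the circle $|w|=1$. We need one classical integral, whose usual proof we recall.

\begin{lemma}\label{logmean}
If $|a|\le1$, then $\log|1-aw|$ is integrable on the circle and its mean $J(a)$ is zero.
\end{lemma}

\begin{IEEEproof}
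By rotation, $J(a)=J(|a|)$. For $0\le a\le1$ we have $|\sin\theta|\le|1-ae^{\mathrm i\theta}|\le2$, which gives integrability and shows that $J$ is bounded. The identity $(1-aw)(1+aw)=1-a^2w^2$ gives $2J(a)=J(a^2)$. Hence $J(a)=2^{-n}J(a^{2^n})$ for all $n$, and $J(a)=0$.
\end{IEEEproof}

\begin{theorem}\label{general}
Let $0<\alpha<\beta$. The minimum of the rate (\ref{asym}) over all control sequences is $q$, and it is attained with positive gains.
\end{theorem}

\begin{IEEEproof}
Note that $|1-\varepsilon\lambda|\le\beta/\alpha$ whenever $\varepsilon\in[1/\beta,1/\alpha]$ and $\lambda\in[\alpha,\beta]$.

\emph{Attainment.} Apply one period of the optimal gains for $M=1,2,3,\dots$ in succession. Write $T=1+\dots+m+s$ with $0\le s\le m$, so that $m\le\sqrt{2T}$. Since $\gamma_M^*\le2q^M$, Lemma~\ref{reduction} gives
\begin{equation}\label{blocks}
\gamma_T\le2^mq^{T-s}\Bigl(\frac\beta\alpha\Bigr)^s\le q^T\Bigl(\frac{2\beta}{\alpha q}\Bigr)^{\sqrt{2T}}.
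\end{equation}
Thus $\gamma_{asym}\le q$ for this sequence.

\emph{Lower bound.} By Lemma~\ref{reduction}, it suffices to find, for any given control sequence, one $\lambda\in[\alpha,\beta]$ with $\limsup_T|h(\lambda,T)|^{1/T}\ge q$. Moving a gain $\varepsilon$ to the nearest point of $[1/\beta,1/\alpha]$ does not increase $|1-\varepsilon\lambda|$ for any $\lambda\in[\alpha,\beta]$. So we may assume that every gain has the form $\varepsilon=\varphi(u)/(\alpha\beta)$ with $|u|=1$.

For $|w|=1$, put $\lambda(w)=\alpha\beta/\varphi(w)\in[\alpha,\beta]$. Applying (\ref{factor}) to the numerator and the denominator below, we get
\begin{equation}\label{equalize}
|1-\varepsilon\lambda(w)|
=\Bigl|\frac{\varphi(u)-\varphi(w)}{\varphi(q)-\varphi(w)}\Bigr|
=q\,\frac{|1-uw|\,|1-\bar uw|}{|1-qw|^2}.
\end{equation}
By Lemma~\ref{logmean}, the logarithm of (\ref{equalize}) has mean $\log q$, whatever the gain. Hence $f_T(w)=\frac1T\log|h(\lambda(w),T)|$ has mean $\log q$ for every $T\ge1$. Fatou's lemma, applied to the nonnegative functions $\log(\beta/\alpha)-f_T$, gives $\langle\limsup_Tf_T\rangle\ge\log q$. So $\limsup_Tf_T(w)\ge\log q$ for some $w$, and $\lambda(w)$ is the required point.
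\end{IEEEproof}

\begin{remark}
That every gain in $[1/\beta,1/\alpha]$ has the same logarithmic mean in (\ref{equalize}) is the equalization property of the arcsine law; see Altschuler and Parrilo \cite[Lemma 2.2]{AP}. They use it for lower bounds in \cite[Section 5.4]{AP}.
\end{remark}

\begin{remark}
If the asymptotic rate is instead defined through $\gamma_T^{1/T}$, the quantity actually computed in \cite{YCZ}, no integration is needed. Theorem~\ref{main} gives $\gamma_T\ge\gamma_T^*\ge q^T$ for every control sequence, and (\ref{blocks}) then shows that $\gamma_T^{1/T}\to q$ for the sequence constructed above.
\end{remark}

\section{An Illustrative Example}

The proof of Theorem~\ref{main} can be followed by hand for $[\alpha,\beta]=[1,9]$ and $M=2$. Here $\varphi(z)=5-2(z+z^{-1})$, $q=1/2$ and $\gamma_2^*=8/17$. The fourth roots of unity $1,\mathrm i,-1,-\mathrm i$ are sent to $1,5,9,5$. The relation $\sum_\omega D(\omega)=0$ reads $d(1)-2d(5)+d(9)=0$, which holds because $d$ has degree at most one. By (\ref{terms}), it is the same as
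\begin{equation}\label{example}
45\,h(1)-18\,h(5)+5\,h(9)=32 .
\end{equation}
The absolute values of the coefficients add up to $68$. Every two-step filter therefore has rate at least $32/68=8/17$, and equality fixes all three values. Table~\ref{tab} lists the three designs compared in \cite{YCZ} for this interval. Each row satisfies (\ref{example}).

\begin{table}[h]
\caption{Three two-step filters on $[1,9]$}\label{tab}
\centering
\begin{tabular}{c|c|c|c|c|c}
\hline
Design & Roots & $h(1)$ & $h(5)$ & $h(9)$ & $\gamma_2$\\
\hline\hline
Constant gain & $5,\ 5$ & $16/25$ & $0$ & $16/25$ & $0.640$\\
\hline
Equally spaced roots & $11/3,\ 19/3$ & $128/209$ & $-16/209$ & $128/209$ & $0.612$\\
\hline
Optimal design (\ref{design}) & $5\pm2\sqrt2$ & $8/17$ & $-8/17$ & $8/17$ & $0.471$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For first-order agents on fixed weighted undirected graphs with nonzero spectrum in $[\alpha,\beta]$, the optimal periodic design rests on two sets of points on the unit circle. The roots of $z^{2M}+1$ give the gains and their rate. A sum over the roots of $z^{2M}-1$ shows that no other filter of degree at most $M$ does as well. The same change of variable, with a mean over the whole circle, gives the best asymptotic rate.

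\end{document}
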